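# Power Spectra Separation and Emitter Localization With Unaligned Arrays: Near-Capacity Semidefinite Recovery for Random Geometries and Rayleigh Fading

Claude

*Autonomous unpublished manuscript*

**Abstract**—Unsynchronized antenna arrays can separate the power spectra of many emitters by tensor factorization, provided that all arrays see each emitter from the same direction. This assumption rules out triangulation. We remove it, and consider $N$ receivers of unknown position and orientation, each reporting $L$ spatial correlation lags per frequency. No method can separate more than $NL$ emitters, while linearization methods of any fixed degree stop at $O(\sqrt N L)$. We show that nonnegativity of the channel gains closes most of this gap. We assume exact correlations, linearly independent spectra, independent Rayleigh fading, and $N$ at least polylogarithmic in $L$. Then polynomially many semidefinite programs recover all spectra and all directions, correctly associated across receivers, with high probability in two random models. For separated emitters in a planar network with $N\le\sqrt L$, they recover $NL/\mathrm{polylog}(NL)$ emitters. For independent uniform angles, equal mean gains and $N\le L^{1-\epsilon}$, they recover $(1-\epsilon)NL$ emitters, which is asymptotically optimal. The planar result follows from a deterministic condition on the geometry.

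**Index Terms**—Spectra separation, emitter localization, coupled tensor factorization, nonnegativity, semidefinite programming, data association.

## I. INTRODUCTION

A sensing network should be able to tell who is transmitting, on which frequencies, and from where. Fu, Sidiropoulos, Tranter and Ma [1] showed that much of this can be learned without synchronizing the receivers. Each receiver correlates its own antennas, and the reports form a parallel factor (PARAFAC) model with a Vandermonde factor. With $N$ receivers, $L$ lags and linearly independent spectra, linear algebra resolves on the order of $NL$ emitters in such a model [2].

This approach needs aligned arrays and emitters so distant that each has a single direction of arrival (DOA), common to all receivers. It therefore returns one bearing per emitter. A position requires different bearings, and then the common Vandermonde factor disappears. If all receiver poses (positions and orientations) were known, one could scan the plane for points that fit the signal subspace. With unknown poses, the angles must be found and matched across receivers together, although each array sees far more emitters than it can resolve.

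The resulting model is a coupled PARAFAC decomposition, which Sørensen and De Lathauwer proposed for widely separated arrays [3], [4]. Its algebraic solution [5], like the general method of [6], treats polynomial rank-one conditions as linear equations. At any fixed degree, a count of equations confines this approach to $O(\sqrt N L)$ emitters (Remark 1). We know of no efficient method with a better guarantee for this model.

**Contributions:** We show that a capacity nearly linear in $N$ is attainable by convex optimization. The tool is the nonnegativity of the gains, which [1] pointed out but did not use in its guarantees. All results assume exact correlations, linearly independent spectra, Rayleigh fading, and $N$ at least polylogarithmic in $L$.

First, we give a recovery theorem for every geometry in which beams are moderately loaded and rarely form triangles. It covers $NL/\mathrm{polylog}(NL)$ separated random emitters in the plane when $N\le\sqrt L$. The algorithm uses no pose information. Afterwards, any two receivers of known pose triangulate all emitters.

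Second, for independent uniform angles, equal mean gains and $N\le L^{1-\epsilon}$, the algorithm recovers $(1-\epsilon)NL$ emitters. Even an oracle that knows all angles and gains cannot exceed $NL$.

Several ideas are borrowed. Podosinnikova *et al.* [7] optimize over the trace-normalized semidefinite matrices in a subspace, for overcomplete independent component analysis. They prove recovery of one component among about $p\log p$ in a space of dimension about $p^2/2$. Spielman, Wang and Wright [8] enumerate convex programs seeded by samples to learn a dictionary. Our dual certificates use shifted kernels as in [9] and the golfing scheme of [10]. The sharp constant relies on [11].

*Notation:* $\Lambda=\log(NL)$. For an angle, $|\theta|$ is its distance from $2\pi\mathbb Z$. "Polynomial" means real trigonometric polynomial, and $\|\cdot\|_\infty$ is the maximum modulus. The $k$th unit vector is $\mathbf e_k$.

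## II. BASIC SETUP AND SIGNAL MODEL

There are $K$ uncorrelated, wide-sense stationary emitters and $N$ unsynchronized receivers. Each receiver has a linear array that realizes the lags $\ell=-m,\dots,m$, and $L=2m+1$. With $M$ antennas, $L=2M-1$ for a uniform array, and $L$ is of order $M^2$ for a nested array [12]. After local correlation, Fourier transformation and noise-floor removal as in [1], receiver $n$ reports

$$G_n(\ell,f)=\sum_{k=1}^K B_{nk}\,e^{j\ell\phi_{nk}}S_{fk},\qquad f=1,\dots,F. \tag{1}$$

Here $B_{nk}>0$ is a power gain, column $k$ of $\mathbf S$ is the spectrum of emitter $k$, and $\phi_{nk}$ is its electrical angle at receiver $n$. In [1], $\phi_{nk}$ does not depend on $n$. We assume throughout that:

- $\mathbf S\in\mathbb R^{F\times K}$ has full column rank, and is otherwise arbitrary.
- At each receiver, the $K$ angles are distinct.
- Given the angles, the $B_{nk}$ are independent exponential variables with means $\mu_{nk}\in[1,\kappa]$.

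The last assumption is Rayleigh fading. Transmit powers are absorbed in $\mathbf S$, and $\kappa$ accounts for variations in path loss.

The vector $\mathbf a(\phi)=(e^{j\ell\phi})_{|\ell|\le m}$ is conjugate symmetric, so we regard it as an element of $\mathbb R^L$. Stacking the reports gives $\mathbf G=\mathbf A\mathbf S^T$. Column $k$ of $\mathbf A\in\mathbb R^{NL\times K}$ has blocks $B_{nk}\mathbf a(\phi_{nk})$.

To *recover the scene* means to find $K$, all $\phi_{nk}$, $\mathbf B$ and $\mathbf S$, up to a common permutation of the emitters and a scaling of each.

## III. PROPOSED APPROACH

For $\mathbf x\in\mathbb R^F$, put $\mathbf c=\mathbf S^T\mathbf x$. Every $\mathbf c\in\mathbb R^K$ arises in this way. The numbers $\sum_f G_n(\ell,f)x_f$ are the entries of the Toeplitz matrix

$$\mathbf T_n(\mathbf c)=\sum_k c_kB_{nk}\mathbf v(\phi_{nk})\mathbf v(\phi_{nk})^H,\qquad \mathbf v(\phi)=[1,e^{j\phi},\dots,e^{jm\phi}]^T.$$

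They also determine, for each polynomial $p$ of degree at most $m$, the quantity

$$\langle p,\mathbf c\rangle_n=\sum_k c_kB_{nk}\,p(\phi_{nk}).$$

Both are thus known linear functions of $\mathbf x$. A routine dimension count shows that single emitters can be recognized.

**Proposition 1:** *If $K\le N(L-2)$, the following holds with probability one. If $\mathbf c\ne\mathbf 0$ and every $\mathbf T_n(\mathbf c)$ is a real multiple of some $\mathbf v(\psi_n)\mathbf v(\psi_n)^H$, then $\mathbf c$ has exactly one nonzero entry. In particular, $\mathbf A$ has full column rank.*

*If $K>NL$ and $\mathbf S$ has positive entries, then $\mathbf S$ is not identifiable even when $\mathbf A$ is known.*

The difficulty is to find these special vectors. Fix $\eta\in(0,1/5]$, let $r=\lfloor\eta m\rfloor$, and define the beam

$$\Psi(\theta)=\Big|\frac1{r+1}\sum_{a=0}^r e^{ja\theta}\Big|^2 .$$

A *seed* is a list of $t$ pairs $(n_s,\theta_s)$, each consisting of a receiver and one of the $L$ angles in $(2\pi/L)\mathbb Z$. For each seed we solve a semidefinite program (SDP) in $\mathbf x$:

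$$\max\ \sum_{s=1}^t\langle\Psi(\cdot-\theta_s),\mathbf c\rangle_{n_s}\quad\text{s.t.}\quad \mathbf T_n(\mathbf c)\succeq\mathbf 0\ \ \forall n,\qquad\sum_n\langle1,\mathbf c\rangle_n=1. \tag{2}$$

**Algorithm 1: Seeded Semidefinite Separation**

1. Solve (2) for each of the $(NL)^t$ seeds.
2. Keep a solution if every $\mathbf T_n$ has rank at most one. Remove duplicate tuples $(\mathbf T_1,\dots,\mathbf T_N)$.
3. Read one column of $\hat{\mathbf A}$, hence one emitter's gains and angles, from each remaining tuple.
4. Set $\hat{\mathbf S}^T=\hat{\mathbf A}^\dagger\mathbf G$.

By Proposition 1, every tuple kept is a true emitter. It remains to show that a constant $t$ finds all of them.

## IV. RECOVERY GUARANTEES

### A. Geometric Networks

Let $W(\theta)=(1+m|\theta|)^{-2}$ and $W_n(k,i)=W(\phi_{nk}-\phi_{ni})$. This measures how far emitters $k$ and $i$ share a beam at receiver $n$. We use two conditions:

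$$\sum_i W_n(k,i)\le d\qquad\text{for all } n,k, \tag{A1}$$

$$\sum_{n=1}^N\min\Big\{1,\ \sum_{i\ne k}W_{n_0}(k_0,i)\,W_n(k,i)\Big\}\le\tau\qquad\text{for all } n_0,k_0,k. \tag{A2}$$

Condition (A1) says that a beam holds about $d$ emitters at most; typically $d$ is of order $K/L$. Condition (A2) says that an emitter is confused with the other occupants of any fixed beam at only about $\tau$ receivers.

**Theorem 1:** *There are constants $t$ and $Q$, depending only on $\kappa$, with the following property. Let $m\ge10$ and $NL\ge Q$, and let the angles satisfy (A1) and (A2) with*

$$d\le N/\Lambda^{10},\qquad\tau\le\sqrt N .$$

*Then Algorithm 1 with $\eta=1/5$ recovers the scene with probability at least $1-1/(NL)$.*

Consider now the following planar network. The receivers are independent and uniform on the circle of radius 4 about the origin. Each has half-wavelength lag spacing, so $\phi_{nk}=\pi\sin\theta_{nk}$, where $\theta_{nk}$ is the bearing from broadside. Each broadside points within $\pi/4$ of the origin, and is otherwise arbitrary.

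Independently of the receivers, the emitters are placed one at a time in the unit disc. Each is uniform among the points at distance at least $\Delta=\sqrt N\Lambda^2/m$ from its predecessors.

**Corollary 1:** *In this network, let $\Lambda^{12}\le N\le\sqrt L$ and $K\le NL/\Lambda^{11}$, with $NL$ sufficiently large in terms of $\kappa$. Then Algorithm 1, with $t$ and $\eta$ as in Theorem 1, recovers the scene with probability at least $1-2/(NL)$. On this event, the poses of any two receivers determine all emitter positions almost surely.*

### B. The Sharp Threshold for Independent Angles

**Theorem 2:** *For each $\epsilon\in(0,1)$ there are constants $t$ and $Q$ with the following property. Let the $\phi_{nk}$ be independent and uniform on the circle, and let $\kappa=1$. If $NL\ge Q$,*

$$\Lambda^{10}\le N\le L^{1-\epsilon}\qquad\text{and}\qquad K\le(1-\epsilon)NL,$$

*then Algorithm 1 with $\eta=\epsilon/10$ recovers the scene with probability at least $1-1/(NL)$.*

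By Proposition 1, the factor $1-\epsilon$ cannot be replaced by any number above one. In this regime, ignorance of all angles and gains costs asymptotically nothing in capacity.

### C. Remarks on the Guarantees

**Remark 1:** The equations of the curve $\mathbf a(\phi)$, up to scale, are generated by $\binom{L-1}2$ quadrics. Linearization at degree $D$ therefore has at most $N\binom{L-1}2\binom{K+D-3}{D-2}$ equations in $\binom{K+D-1}D$ unknowns. It needs a solution space of dimension $K$, which forces $K=O(D\sqrt NL)$. For $N$ close to $L$, Theorem 2 raises the number of recoverable emitters from about $L^{3/2}$ to nearly $L^2$.

**Remark 2:** We treat SDP solving and rank tests on exact data as primitives. Finite-sample errors and corrupt receivers are not analyzed. The constants are not optimized, and we report no experiments. The aligned geometry of [1] is not covered by Theorem 1; it is handled by [2].

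## V. CONCLUSION

Power spectra separation by unsynchronized receivers does not require common DOAs. Given exact correlations, independent spectra and Rayleigh fading, and for the network sizes stated above, semidefinite programs attain the limit $NL$ up to logarithmic factors in a planar model. For independent angles they attain it up to a factor $1-\epsilon$. Removing the logarithms in the plane, and treating $N\gg L$, remain open.

## APPENDIX A: PROOF OF PROPOSITION 1

Any $L$ vectors $\mathbf a(\phi)$ with distinct angles are linearly independent. Let $\mathcal V=\{\beta\mathbf a(\psi):\beta,\psi\in\mathbb R\}$, a semialgebraic set of dimension at most two. The hypothesis says that $\sum_kc_kB_{nk}\mathbf a(\phi_{nk})\in\mathcal V$ for all $n$.

Fix the support $\mathcal J$ of $\mathbf c$. If $2\le|\mathcal J|<L$, linear independence contradicts the hypothesis.

If $|\mathcal J|\ge L$, normalize one entry of $\mathbf c$ to one. For fixed $\mathbf c$, the sum is a surjective linear function of row $n$ of $\mathbf B$. Each row is thus confined to a set of codimension at least $L-2$. The admissible pairs $(\mathbf c,\mathbf B)$ form a semialgebraic set of dimension at most

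$$|\mathcal J|-1+NK-N(L-2)<NK.$$

Its projection onto $\mathbf B$ has measure zero. This proves the first claim. Since $\mathbf 0\in\mathcal V$ and no column of $\mathbf A$ vanishes, $\mathbf A$ has full column rank.

If $K>NL$, take $\mathbf z\neq\mathbf 0$ with $\mathbf A\mathbf z=\mathbf 0$. For small $\delta$, the matrix $\mathbf S+\delta\mathbf 1\mathbf z^T$ is positive, has full column rank, and gives the same reports. ∎

## APPENDIX B: CERTIFICATES AND SEEDS

Below, $C$ denotes constants depending only on $\kappa$ and $\eta$, while $C_t$ may also depend on $t$. We take $NL$ large in terms of all these. "W.h.p." means with failure probability at most $(NL)^{-D}$, where $D$ is as large as desired at the expense of the constants. All union bounds involve $(NL)^{O(1)}$ events, with an absolute exponent.

We use Bernstein's inequality and the following standard facts.

- **(F1)** For independent or adapted $Z_i\in[0,b]$ whose conditional means sum to at most $\mu$, we have $\Pr(\sum Z_i\ge x)\le(e\mu/x)^{x/b}$. Hence $\sum Z_i\le C(\mu+b\Lambda)$ w.h.p.
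- **(F2)** Let $Z_i$ be independent and centered, with $\|Z_i\|_{L^p}\le a_ip^\beta$ for all $p\ge2$, where $\beta\in\{1,2\}$. By the Marcinkiewicz–Zygmund inequality, $|\sum Z_i|\le C\Lambda^{\beta+1/2}(\sum a_i^2)^{1/2}$ w.h.p.
- **(F3)** A polynomial of degree at most $m$ is bounded by twice its maximum modulus on a uniform grid of $8m$ points. A shift by $O(1/m)$ changes $W$ by a bounded factor.
- **(F4)** W.h.p. all gains are at most $C\Lambda$, and a prescribed sum of order $N$ gains is of order $N$.
- **(F5)** If $\phi'$ is the member of a set of angles nearest to $\theta$, then $W(\theta-\phi)\le4W(\phi'-\phi)$ for every member $\phi$. Thus (A1) gives $\sum_iW(\theta-\phi_{ni})\le4d$ for all $\theta$.

The beam satisfies $0\le\Psi\le\min\{1,CW\}$. It equals one only at zero, and has mean $1/(r+1)$. We also use

$$\Omega(\theta)=\Psi(\theta)\cos(3r\theta).$$

It satisfies $\Omega(0)=1$ and $|\Omega|\le CW$. Its frequencies have modulus in $[2r,4r]$, and $4r\le m-r$.

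Fix a target emitter $k_0$ and a seed. Put

$$g_k=\sum_sB_{n_sk}\Psi(\phi_{n_sk}-\theta_s),\qquad w_k=\sum_nB_{nk},\qquad h_k=\frac{w_{k_0}g_k}{g_{k_0}},$$

where $g_{k_0}>0$ is assumed. For some $\alpha>0$, define the notch

$$\gamma_n(\theta)=\alpha\big(1-\Psi(\theta-\phi_{nk_0})\big),\qquad\gamma_{nk}=\gamma_n(\phi_{nk}).$$

**Lemma 1:** *Assume the first conclusion of Proposition 1. Suppose there are polynomials $q_n$ of degree at most $m-r$, with $\|q_n\|_\infty<1$, such that*

$$\sum_nB_{nk}\gamma_{nk}\,q_n(\phi_{nk})=\sum_nB_{nk}(1-\gamma_{nk})-h_k\qquad\text{for all }k\ne k_0. \tag{3}$$

*Then $\mathbf c=\mathbf e_{k_0}/w_{k_0}$ is the unique optimum of (2).*

*Proof:* The polynomial $p_n=\gamma_n(1+q_n)$ is nonnegative and vanishes only at $\phi_{nk_0}$. By (3), $\sum_nB_{nk}p_n(\phi_{nk})=w_k-h_k$ for $k\neq k_0$. For $k=k_0$, both sides vanish.

Let $\mathbf c$ be feasible. By the Carathéodory–Toeplitz theorem, $\mathbf T_n(\mathbf c)=\int\mathbf v\mathbf v^Hd\nu_n$ for a nonnegative measure $\nu_n$. Therefore

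$$1-\mathbf h^T\mathbf c=\sum_n\langle p_n,\mathbf c\rangle_n=\sum_n\int p_n\,d\nu_n\ge0 .$$

The objective is a positive multiple of $\mathbf h^T\mathbf c$, and $\mathbf e_{k_0}/w_{k_0}$ attains equality. Equality forces each $\nu_n$ to be supported on $\phi_{nk_0}$. Proposition 1 and distinctness of the angles then give uniqueness. ∎

**Lemma 2:** *Let $N\ge\Lambda^{10}$, and assume (A1) and (A2) with $d\le N^2$ and $\tau\le N/\Lambda^3$. Let $\mathcal H_0$ be a fixed set of $\lfloor\eta N\rfloor$ receivers. W.h.p., one can choose a seed, using only the angles and gains of $\mathcal H_0$, such that for all $k\ne k_0$,*

$$0\le h_k\le CN/t,\qquad h_k\le C\Lambda N\sum_sW_{n_s}(k_0,k). \tag{4}$$

*Proof:* Say that $n$ and $n'$ *overlap* if $\sum_{i\ne k_0}W_n(k_0,i)W_{n'}(k_0,i)>\Lambda^{-2}$. By (A2) with $k=k_0$, each receiver overlaps at most $N/\Lambda$ others.

Call $n$ *strong* if $B_{nk_0}\ge\frac12\log N$ and $B_{nk}W_n(k_0,k)\le3\kappa\log N$ for all $k\ne k_0$. The first event has probability at least $N^{-1/2}$. The second is independent of it, and fails with probability at most

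$$\sum_kN^{-3/W_n(k_0,k)}\le N^{-3}\sum_kW_n(k_0,k)\le\tfrac12 .$$

Split $\mathcal H_0$ into $t$ nearly equal blocks. From block $s$, choose a strong receiver $n_s$ that overlaps none of the earlier choices. There are at least $N/C_t$ candidates, each strong independently with probability at least $N^{-1/2}/2$. So the choice succeeds w.h.p.

Let $\theta_s$ be the seed angle nearest to $\phi_{n_sk_0}$. Since $\Psi(\theta)\ge\cos^2(r\theta/2)$ for $r|\theta|\le\pi$, we get $g_{k_0}\ge(t/4)\log N$.

For $k\ne k_0$, we have $\Psi(\phi_{n_sk}-\theta_s)\le CW_{n_s}(k_0,k)$. Because the chosen receivers do not overlap, at most one $s$ has $W_{n_s}(k_0,k)>1/\Lambda$. That term contributes at most $C\log N$ to $g_k$, and each other term contributes at most $C$ by (F4). Hence $g_k\le C\log N$ once $\log N\ge t$. Also $g_k\le C\Lambda\sum_sW_{n_s}(k_0,k)$. Since $w_{k_0}\le CN$, (4) follows. ∎

The vector $\mathbf h$ depends only on the data of $\mathcal H_0$ and of emitter $k_0$. In the proofs of both theorems we condition on these data, and the indices $k,i$ exclude $k_0$. It suffices to solve (3) w.h.p. for each $k_0$.

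## APPENDIX C: PROOF OF THEOREM 1

Integrating (F5) over $\theta$ gives $K\le Cdm\le N(L-2)$, so Proposition 1 applies. Take $\alpha=1$. Keeping only the term $i=k_0$ in (A2) gives

$$\sum_n(1-\gamma_{nk})\le C\sum_nW_n(k,k_0)\le C\tau. \tag{5}$$

We first show that a fixed fraction of the receivers can produce any small vector exactly.

**Lemma 3:** *Let $\mathcal H$ be a fixed set of at least $N/5$ receivers, and let $\mathbf u$ be independent of their gains $B_{nk}$, $k\ne k_0$. W.h.p., there are polynomials $q_n$, $n\in\mathcal H$, of degree at most $4r$, such that*

$$\sum_{n\in\mathcal H}B_{nk}\gamma_{nk}q_n(\phi_{nk})=u_k\ \ \forall k,\qquad\|q_n\|_\infty\le C\Lambda^{5/2}\frac{\sqrt d}{N}\|\mathbf u\|_\infty .$$

*Proof:* Split $\mathcal H$ into $J=\lceil\log_2(2K^2)\rceil$ batches, each of size at least $N/(C\Lambda)$. Consider a batch $\mathcal I$ of size $N'$. By (5), $\Gamma_i=\sum_{n\in\mathcal I}\gamma_{ni}\ge N'/2$.

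Put $\tilde B_{ni}=(B_{ni}-\mu_{ni})/\mu_{ni}^2$, so that $\mathbb E\tilde B_{ni}=0$ and $\mathbb E[B_{ni}\tilde B_{ni}]=1$. For a fixed vector $\mathbf u$, define

$$q_n(\theta)=\sum_i\frac{u_i}{\Gamma_i}\tilde B_{ni}\,\Omega(\theta-\phi_{ni}),\qquad n\in\mathcal I.$$

By (F2), (F3) and (F5), w.h.p. $\|q_n\|_\infty\le R_0\|\mathbf u\|_\infty$, where $R_0=C\Lambda^{5/2}\sqrt d/N$.

The amount by which this batch overshoots $u_k$ is

$$\frac{u_k}{\Gamma_k}\sum_{n\in\mathcal I}\gamma_{nk}(B_{nk}\tilde B_{nk}-1)+\sum_{n\in\mathcal I}\sum_{i\ne k}B_{nk}\gamma_{nk}\frac{u_i}{\Gamma_i}\tilde B_{ni}\,\Omega(\phi_{nk}-\phi_{ni}).$$

Apply (F2) with $\beta=2$ to the first sum. For the second, condition on the $B_{nk}\le C\Lambda$ and apply (F2) with $\beta=1$. W.h.p., the total has modulus at most

$$C\Lambda^{5/2}\sqrt{d/N'}\,\|\mathbf u\|_\infty\le\tfrac12\|\mathbf u\|_\infty .$$

Now pass through the batches in order, giving each the residual left by its predecessors. That residual is independent of the current batch. This defines two linear maps: $R$ sends $\mathbf u$ to the polynomials, and $E$ sends $\mathbf u$ to the final residual. The polynomials $R\mathbf u$ produce $(I-E)\mathbf u$.

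W.h.p., for the given $\mathbf u$ and for every unit vector $\mathbf e_k$, the map $R$ expands the maximum norm by at most $R_0$, and $E$ contracts it by $2^{-J}$. As operators in that norm, therefore, $\|R\|\le KR_0$ and $\|E\|\le1/(2K)$. The polynomials

$$R(I-E)^{-1}\mathbf u=R\mathbf u+R(I-E)^{-1}E\mathbf u$$

produce $\mathbf u$ exactly, and have norm at most $2R_0\|\mathbf u\|_\infty$. ∎

Take the seed from Lemma 2, and set $q_n=0$ on $\mathcal H_0$. Split the remaining receivers into sets $\mathcal H_1,\mathcal H_2,\mathcal H_3$, each of size at least $N/5$.

*Step 1: Producing $-\mathbf h$ with $\mathcal H_1$.* Let

$$\chi_{nk}=\sum_{i\ne k}\frac{h_i}{N}W_n(k,i).$$

By (4) and (A2),

$$\sum_n\min\{1,t\chi_{nk}\}\le C_t\Lambda\tau. \tag{6}$$

Call $n$ *clear for $k$* if $\chi_{nk}\le1/t$ and $\gamma_{nk}\ge1/2$. By (5) and (6), all but $o(N)$ receivers are clear for $k$. Clearness does not depend on the gains $B_{nk}$ of $\mathcal H_1$. Hence, w.h.p.,

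$$D_k=\sum_{n\in\mathcal H_1\text{ clear for }k}B_{nk}\gamma_{nk}\ge N/C .$$

For $n\in\mathcal H_1$, set

$$q_n(\theta)=-\sum_{i:\ n\text{ clear for }i}\frac{h_i}{D_i}\,\Omega(\theta-\phi_{ni}).$$

Given $\theta$, let $i^*$ be the emitter in this sum whose angle is nearest to $\theta$. By (F5), the moduli of the terms add up to at most $C(h_{i^*}/N+4\chi_{ni^*})\le C/t$. Fix $t$ so that this is at most $1/2$.

In the left side of (3), the terms with $i=k$ contribute exactly $-h_k$. By (F4) and (6), the other terms contribute a cross-talk $X_k$ with

$$|X_k|\le C\Lambda\sum_n\min\{1,\chi_{nk}\}\le C_t\Lambda^2\tau .$$

*Step 2: Removing the remainder.* It remains to produce $\sum_nB_{nk}(1-\gamma_{nk})-X_k$. Write this as $u^{(2)}_k+u^{(3)}_k$, where

$$u^{(3)}_k=\sum_{n\in\mathcal H_2}B_{nk}(1-\gamma_{nk}).$$

Then $\mathbf u^{(2)}$ is independent of the gains of $\mathcal H_2$, and $\mathbf u^{(3)}$ is independent of those of $\mathcal H_3$. By (5), both have maximum norm at most $C_t\Lambda^2\sqrt N$.

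Apply Lemma 3 to $(\mathcal H_2,\mathbf u^{(2)})$ and to $(\mathcal H_3,\mathbf u^{(3)})$. The resulting polynomials complete (3), and satisfy

$$\|q_n\|_\infty\le C_t\Lambda^{9/2}\sqrt{d/N}\le C_t\Lambda^{-1/2}<1 .$$

Lemma 1 finishes the proof. ∎

## APPENDIX D: PROOF OF COROLLARY 1

Let $\boldsymbol\rho_k$ be the position of emitter $k$, and let $\mathcal L_{nk}$ be the line through it and receiver $n$. All bearings lie within $\pi/4+\arcsin(1/4)<\pi/3$ of broadside. Hence $|\phi_{nk}-\phi_{ni}|$ is at least a constant times the angle that the two emitters subtend at receiver $n$. Consequently,

$$W_n(k,i)\le CW\big(\mathrm{dist}(\boldsymbol\rho_i,\mathcal L_{nk})\big). \tag{7}$$

The angles at each receiver are distinct almost surely.

*Condition (A1).* The hypotheses give $K\Delta^2\le1/2$, so each emitter has conditional density at most $2/\pi$ given its predecessors. For a fixed line $\mathcal L$, the conditional mean of $W(\mathrm{dist}(\boldsymbol\rho_i,\mathcal L))$ is thus at most $C/m$. Apply (F1) to a net of $O(m^2)$ lines, and use (F3). This gives (A1) w.h.p. with

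$$d\le C(K/m+\Lambda)\le N/\Lambda^{10}.$$

*Condition (A2).* Condition on the emitters and on receiver $n_0$. For $n\ne n_0$, the direction of $\mathcal L_{nk}$ has bounded density. The right side of (7) therefore has mean at most $C/(m\|\boldsymbol\rho_i-\boldsymbol\rho_k\|)$. So the terms of (A2) with $n\ne n_0$ are dominated by independent variables in $[0,1]$, each of mean at most

$$\frac Cm\sum_{i\ne k}\frac{W(\mathrm{dist}(\boldsymbol\rho_i,\mathcal L_{n_0k_0}))}{\|\boldsymbol\rho_i-\boldsymbol\rho_k\|}. \tag{8}$$

Cut the plane into strips of width $\Delta\ge1/m$, parallel to $\mathcal L_{n_0k_0}$. In the $b$th strip from that line, the numerator is at most $C/(1+b^2)$. Each $\Delta\times\Delta$ square contains at most four emitters, so the reciprocal distances within one strip sum to at most $C\Lambda/\Delta$.

Thus (8) is at most $C\Lambda/(m\Delta)=C/(\Lambda\sqrt N)$. By (F1), w.h.p. $\tau\le C(\Lambda+\sqrt N/\Lambda)\le\sqrt N$.

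Theorem 1 now applies. The angle $\phi_{nk}$ determines the bearing, and almost surely no emitter is collinear with two receivers. Two known poses therefore determine each position. ∎

## APPENDIX E: PROOF OF THEOREM 2

For large $L$, we have $K\le N(L-2)$, so Proposition 1 applies. By (F1), condition (A1) holds w.h.p. with $d\le CN$.

Given the angles of receiver $n_0$ and of emitter $k$, the terms of (A2) with $n\ne n_0$ are independent, with means at most $Cd/m$. Hence $\tau\le C(\Lambda+N^2/m)\le N/\Lambda^3$ w.h.p. Lemma 2 then gives a seed with

$$\|\mathbf h\|_\infty\le CN/t,\qquad\|\mathbf h\|_1\le C_t\Lambda N^2 .$$

From now on we use only these two bounds on $\mathbf h$. We do not condition on (A1) or (A2).

Set $q_n=0$ on $\mathcal H_0$. Let $\mathcal H_1$ consist of $\lfloor\eta N\rfloor$ other receivers, and $\mathcal H_2$ of all the rest. Take $\alpha=(r+1)/r$, so that $\gamma_n$ has mean one. Then $\zeta_{nk}=1-\gamma_{nk}$ is centered, $|\zeta_{nk}|\le1$, and $\mathbb E|\zeta_{nk}|\le C/m$.

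*Step 1: Producing the large entries with $\mathcal H_1$.* Put

$$\beta_k=\frac{\sum_{n\notin\mathcal H_1}B_{nk}\zeta_{nk}-h_k}{\sum_{n\in\mathcal H_1}B_{nk}}.$$

By (F1) and (F4), w.h.p. $\sum_nB_{nk}|\zeta_{nk}|\le C\Lambda^2$ and $\sum_{n,k}B_{nk}|\zeta_{nk}|\le C\Lambda N^2$. Hence

$$\|\boldsymbol\beta\|_\infty\le C/t,\qquad\|\boldsymbol\beta\|_1\le C_t\Lambda N .$$

The vector $\boldsymbol\beta$ is independent of the angles $\phi_{nk}$ of $\mathcal H_1$. For $n\in\mathcal H_1$, set

$$q_n(\theta)=\sum_i\beta_i\,\Omega(\theta-\phi_{ni}).$$

For fixed $\theta$, the terms of $\sum_i|\beta_i|W(\theta-\phi_{ni})$ are independent and at most $C/t$. Their total mean is at most $C_t\Lambda N/m\le L^{-\epsilon/2}$. Since $NL\le L^2$, (F1) and (F3) show that, for $t$ large in terms of $\epsilon$, w.h.p.

$$\sup_\theta\sum_i|\beta_i|\,|\Omega(\theta-\phi_{ni})|\le\tfrac12\qquad\text{for all }n\in\mathcal H_1. \tag{9}$$

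Substitution in (3) leaves the residual

$$u_k=(1+\beta_k)\sum_{n\in\mathcal H_1}B_{nk}\zeta_{nk}-\sum_{n\in\mathcal H_1}\sum_{i\ne k}B_{nk}\gamma_{nk}\beta_i\,\Omega(\phi_{nk}-\phi_{ni}). \tag{10}$$

*Step 2: Conditioning of $\mathcal H_2$.* Let $L'=2(m-2r)$ and

$$\mathbf z(\phi)=\sqrt{2/L'}\,(\cos\ell\phi,\ \sin\ell\phi)_{r<\ell\le m-r}.$$

This is a unit vector, and $\mathbb E\,\mathbf z\mathbf z^T=\mathbf I/L'$ for uniform $\phi$. Let $\mathbf X$ have row blocks $\mathbf X_n$, $n\in\mathcal H_2$, where column $k$ of $\mathbf X_n$ is $B_{nk}\gamma_{nk}\mathbf z(\phi_{nk})$. We claim that w.h.p.

$$\sigma_{\min}(\mathbf X)\ge\sqrt N/C. \tag{11}$$

We follow the approach of [11] and use its sharp matrix concentration theorem (Sec. 2.3), which states the following. Let $\mathbf M$ be a self-adjoint $p\times p$ matrix, equal to a fixed matrix plus a sum of independent centered matrices of norm at most $R$. Put $\sigma^2=\|\mathbb E(\mathbf M-\mathbb E\mathbf M)^2\|$, and let $v^2$ be the norm of the covariance matrix of its entries. Let $\mathbf M_{\rm free}$ be the matrix of semicircular variables with the same mean and covariance. With probability at least $1-2pe^{-x}$, every eigenvalue of $\mathbf M$ lies within

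$$C\big(v^{1/2}\sigma^{1/2}(\log p)^{3/4}+vx^{1/2}+R^{1/3}\sigma^{2/3}x^{2/3}+Rx\big) \tag{12}$$

of the spectrum of $\mathbf M_{\rm free}$.

Truncate the gains at $C\Lambda$, which w.h.p. changes nothing, and let $b\in[1,2]$ be their second moment. The vectors $B_{nk}\gamma_{nk}\mathbf z(\phi_{nk})$ are independent. They are centered, because $\gamma_n$ has degree $r$ while $\mathbf z$ has only higher frequencies. Since $\mathbb E\gamma_{nk}^2\ge1$ and $0\le\gamma_n\le\alpha$,

$$\mathbb E\mathbf X^T\mathbf X\succeq b|\mathcal H_2|\,\mathbf I,\qquad\mathbb E\mathbf X\mathbf X^T\preceq b\alpha^2\frac K{L'}\,\mathbf I .$$

Realize each free semicircular variable as a creation operator plus its adjoint. This writes $\mathbf X_{\rm free}=U+V$, with $U^*U=\mathbb E\mathbf X^T\mathbf X\otimes1$ and $VV^*=\mathbb E\mathbf X\mathbf X^T\otimes1$. Therefore $\mathbf X_{\rm free}^*\mathbf X_{\rm free}\succeq s^2$, where

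$$s=\sqrt{b|\mathcal H_2|}-\alpha\sqrt{bK/L'}\ge\sqrt N/C .$$

The last inequality uses $|\mathcal H_2|\ge(1-2\eta)N$, $L'\ge(1-2\eta)(L-1)$, $K\le(1-\epsilon)NL$ and $\eta=\epsilon/10$.

Now apply the theorem to

$$\mathbf M=\begin{bmatrix}\sqrt N\,\mathbf I&\mathbf X\\ \mathbf X^T&-\sqrt N\,\mathbf I\end{bmatrix}.$$

Here $\sigma\le C\sqrt N$, $v\le C$ and $R\le C\Lambda$. With $x=C\Lambda$, the quantity (12) is $o(\sqrt N)$, since $N\ge\Lambda^{10}$.

By a Schur complement, $\mathbf M_{\rm free}$ has no spectrum in $(-\sqrt{N+s^2},\sqrt N)$. On the other hand, $-\sqrt{N+\sigma_{\min}(\mathbf X)^2}$ is an eigenvalue of $\mathbf M$. This proves (11).

*Step 3: Removing the residual with $\mathcal H_2$.* For $n\in\mathcal H_2$, set

$$q_n(\theta)=\mathbf z(\theta)^T\mathbf X_n(\mathbf X^T\mathbf X)^{-1}\mathbf u .$$

These polynomials have degree at most $m-r$ and produce $\mathbf u$ exactly, so (3) holds. It remains to bound them.

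For fixed $n$ and $\theta$, write $q_n(\theta)=\mathbf y^T\mathbf u$. By (11), $\|\mathbf y\|_2\le C/\sqrt N$. Condition on everything except the angles $\phi_{nk}$ of $\mathcal H_1$. This fixes $\mathbf y$, $\boldsymbol\beta$ and the gains.

The first term of (10) contributes a sum of independent centered variables to $\mathbf y^T\mathbf u$. They are bounded by $C\Lambda\|\mathbf y\|_2$, and their total variance is at most $C\Lambda^2\|\mathbf y\|_2^2N/m$. By Bernstein's inequality, this contribution is $O(\Lambda^2/\sqrt N)$ w.h.p.

The second term contributes a sum $\sum_{k\ne i}F_{ki}(Y_k,Y_i)$ in the independent vectors $Y_k=(\phi_{nk})_{n\in\mathcal H_1}$. The decoupling theorem of [13] states that, for independent copies $Y'_i$ and an absolute constant $C$,

$$\Pr\Big(\Big|\sum_{k\ne i}F_{ki}(Y_k,Y_i)\Big|>x\Big)\le C\Pr\Big(C\Big|\sum_{k\ne i}F_{ki}(Y_k,Y_i')\Big|>x\Big).$$

Up to sign, the decoupled sum is

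$$\sum_{n\in\mathcal H_1}\sum_ky_kB_{nk}\,\gamma_n(\phi_{nk})\,P_{nk}(\phi_{nk}),\qquad P_{nk}=\sum_{i\ne k}\beta_i\,\Omega(\cdot-\phi'_{ni}).$$

Condition on copies that satisfy (9), as they do w.h.p. Then $|P_{nk}|\le1/2$, and the mean of $|P_{nk}|$ over the circle is at most $C\|\boldsymbol\beta\|_1/m\le C_t\Lambda N/m$.

The summands are independent. They are centered, because $\gamma_n$ and $P_{nk}$ share no frequency. They are bounded by $C\Lambda\|\mathbf y\|_2$, and their total variance is at most $C_t\Lambda^3\|\mathbf y\|_2^2N^2/m$. Bernstein's inequality bounds their sum w.h.p. by

$$C_t\Lambda^2\big(N^{-1/2}+\sqrt{N/m}\big).$$

Both contributions tend to zero, since $\Lambda^{10}\le N\le L^{1-\epsilon}$. A union bound over $n$ and the grid in (F3) gives $\|q_n\|_\infty<1$ on $\mathcal H_2$. On $\mathcal H_1$, the same bound follows from (9). Lemma 1 finishes the proof. ∎

## REFERENCES

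[1] X. Fu, N. D. Sidiropoulos, J. H. Tranter, and W.-K. Ma, "A factor analysis framework for power spectra separation and multiple emitter localization," *IEEE Trans. Signal Process.*, vol. 63, no. 24, 2015.

[2] M. Sørensen and L. De Lathauwer, "Blind signal separation via tensor decomposition with Vandermonde factor: Canonical polyadic decomposition," *IEEE Trans. Signal Process.*, vol. 61, no. 22, 2013.

[3] M. Sørensen and L. De Lathauwer, "Coupled tensor decompositions for applications in array signal processing," in *Proc. IEEE CAMSAP*, 2013.

[4] M. Sørensen and L. De Lathauwer, "Coupled canonical polyadic decompositions and (coupled) decompositions in multilinear rank-$(L_{r,n},L_{r,n},1)$ terms—Part I: Uniqueness," *SIAM J. Matrix Anal. Appl.*, vol. 36, no. 2, pp. 496–522, 2015.

[5] M. Sørensen, I. Domanov, and L. De Lathauwer, "Coupled canonical polyadic decompositions and (coupled) decompositions in multilinear rank-$(L_{r,n},L_{r,n},1)$ terms—Part II: Algorithms," *SIAM J. Matrix Anal. Appl.*, vol. 36, no. 3, pp. 1015–1045, 2015.

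[6] N. Johnston, B. Lovitz, and A. Vijayaraghavan, "Computing linear sections of varieties: Quantum entanglement, tensor decompositions and beyond," in *Proc. IEEE FOCS*, 2023.

[7] A. Podosinnikova, A. Perry, A. S. Wein, F. Bach, A. d'Aspremont, and D. Sontag, "Overcomplete independent component analysis via SDP," in *Proc. AISTATS*, 2019.

[8] D. A. Spielman, H. Wang, and J. Wright, "Exact recovery of sparsely-used dictionaries," in *Proc. COLT*, 2012.

[9] E. J. Candès and C. Fernandez-Granda, "Towards a mathematical theory of super-resolution," *Commun. Pure Appl. Math.*, vol. 67, no. 6, 2014.

[10] D. Gross, "Recovering low-rank matrices from few coefficients in any basis," *IEEE Trans. Inf. Theory*, vol. 57, no. 3, 2011.

[11] T. Brailovskaya and R. van Handel, "Universality and sharp matrix concentration inequalities," *Geom. Funct. Anal.*, vol. 34, 2024; arXiv:2201.05142.

[12] P. Pal and P. P. Vaidyanathan, "Nested arrays: A novel approach to array processing with enhanced degrees of freedom," *IEEE Trans. Signal Process.*, vol. 58, no. 8, 2010.

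[13] V. H. de la Peña and S. J. Montgomery-Smith, "Decoupling inequalities for the tail probabilities of multivariate U-statistics," *Ann. Probab.*, vol. 23, no. 2, 1995.
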